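# Exact Capacity of Deep Attention for In-Context Regression on Commuting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mainali and Teixeira (2025) study a linear attention head that learns vector-valued regression tasks commuting with the input covariance. It ends with a positive loss at every finite context length $N$, although one example determines the task. We determine how far attention can lower this loss. We consider attention-only networks with $K$ heads in total, an affine embedding and readout, and no normalization layers. Our lower bounds allow any depth, width, precision and rule for computing attention weights. Our constructions use linear or softmax attention, one-hot positions and one blank token.

We obtain three results. (1) Suppose that the context cannot attend to the query, and that $N,K\to\infty$ with $\log N=o(K)$ and $\log K=o(N)$. Then the number of eigenmodes that can be learned in context is $(2+o(1))KN$. For isotropic inputs in dimension $d$, the optimal relative loss has a sharp threshold at $KN=d/2$. (2) Without the mask, at fixed accuracy and with at least logarithmically many heads, the number is $KN^2$ up to a logarithmic factor. (3) For isotropic inputs with $d=N^2$, a fixed small relative loss takes $\Theta(\log N)$ heads without the mask and $\Theta(N)$ heads with it. The results concern the best possible weights and make no claim about training.

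## 1 Introduction

Transformers can infer a rule from the examples in a prompt and apply it to a new input. Linear regression is the standard setting for a theory of this in-context learning (ICL), because a linear attention head can implement a preconditioned gradient step on the examples (von Oswald et al., 2023; Ahn et al., 2023; Zhang et al., 2024). Mainali and Teixeira (2025) study maps $\mathbb R^d\to\mathbb R^d$ that are diagonal in the eigenbasis of the input covariance. They describe training as the successive acquisition of eigenmodes, and they report a final loss that they ascribe to sampling noise in a finite context. They ask what depth, several heads and non-linear attention would change.

Their ensemble has an unusual property. The eigenbasis is fixed, so one noiseless example reveals the whole task and the Bayes loss is zero. Any remaining loss is a limitation of the architecture. The network has to multiply two vectors entry by entry, and attention is poorly suited to this operation.

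We measure this limitation for every covariance spectrum. The optimal loss is governed by a tail sum of the eigenvalues, and we locate where the tail begins. Under a causal mask, and in the regime stated in the abstract, it begins at mode $(2+o(1))KN$. Each attention weight in the query's row is therefore worth two modes, and no depth or non-linearity improves this constant. Without a mask, all $KN^2$ attention weights become useful. In both constructions most context tokens serve as workspace, and their examples are never read.

### 1.1 Related Work

The closest regression results are those of S. Chen et al. (2024), who treat block-diagonal task matrices. The commuting ensemble corresponds to blocks of size one. They find the optimal single softmax head and show that $H$ heads gain a factor of $H$. Their analysis concerns one layer and blocks of dimension proportional to $d$, and their multi-head lower bound assumes equiangular weights. He et al. (2025) observe that heads share tasks by superposition. Ding et al. (2024) compare causal attention with prefix attention, in which the examples all see each other. Both hide the query from the context, and in our problem they have the same threshold.

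Lower bounds on the number of heads in one attention layer are given by Amsel et al. (2024), Yu et al. (2025), Hsu and Xu (2026) and Rajaraman et al. (2026). The last work uses the sign-pattern bound of Warren (1968) to count the functions computable at unlimited width and precision; see also Kozachinskiy (2024). For several layers, L. Chen et al. (2024) prove lower bounds and separate encoders from decoders. They allow arbitrary feed-forward maps but need small depth and bounded width and precision. Our bounds are of a different kind. They leave depth, width and precision free, charge for feed-forward neurons, and hold in mean square. In the masked case they also give the sharp constant.

Several of our tools are borrowed. Linearity of a network with frozen attention, and its expansion into paths, come from Elhage et al. (2021) and Dong et al. (2021). Registers addressed by position and the linearization of softmax follow Giannou et al. (2023). Huben and Morris (2023) implement entrywise operations with one head per neuron. Our way of obtaining two products from one attention weight is in the spirit of Winograd (1968) and of the approximate algorithms of Bini et al. (1979). Lemma 3 uses the single-site averaging of Wegner (1981). Non-Hermitian estimates of this type are known when every entry is random (Erdős and Ji, 2023), whereas here only the diagonal is.

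## 2 Model Setup

### 2.1 Task Statistics and Loss

Fix $\Sigma_x=USU^\top$, where $U$ is orthogonal and $S=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$. A task is $W=U\Lambda U^\top$, where $\Lambda=\operatorname{diag}(\lambda)$ and $\lambda\sim\mathcal N(0,I_d)$. The inputs $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Sigma_x)$ are independent of each other and of $\lambda$, and $y_i=Wx_i$. The loss of a prediction $\hat y$, averaged over tasks and inputs, is

$$\mathcal L=\tfrac12\,\mathbb E\|\hat y-Wx_q\|^2 .$$

For one linear head, Mainali and Teixeira report the converged value

$$\mathcal L_{\rm MT}=\frac12\sum_{\alpha}\frac{s_\alpha(s_\alpha+\operatorname{Tr}S)}{(N+1)s_\alpha+\operatorname{Tr}S}.\tag{1}$$

We use (1) only as a benchmark. An unrestricted predictor has zero loss, since $\lambda_\alpha=(U^\top y_1)_\alpha/(U^\top x_1)_\alpha$ almost surely. Our bounds are stated in terms of

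$$\operatorname{Tail}(x)=\tfrac12\sum_{\alpha>x}s_\alpha .$$

This is the loss of a predictor that is exact on the modes $\alpha\le x$ and zero on the others. The *relative loss* is $\mathcal L/\operatorname{Tail}(0)$.

### 2.2 Embedding and Attention-Only Architecture

There are $N+2$ tokens. Token $0$ is a blank $(0,0)$, which the network may ignore. Token $i\in\{1,\dots,N\}$ is $(x_i,y_i)$, and token $N+1$ is $(x_q,0)$. The initial stream $z_i^0\in\mathbb R^D$ is a fixed linear function of the token plus a fixed vector depending on $i$. Layer $\ell$ computes

$$z_i^{\ell}=z_i^{\ell-1}+\sum_{h\in\text{layer }\ell}\ \sum_{j=0}^{N+1}A^h_{ij}\,P_h\,z_j^{\ell-1},\tag{2}$$

with fixed matrices $P_h\in\mathbb R^{D\times D}$. There are $K\ge1$ heads in total, in $L\le K$ layers. The prediction is a fixed affine function of $z^L_{N+1}$. All fixed parameters may depend on $U$ and $S$.

In the lower bounds, **the weights $A^h_{ij}$ are arbitrary measurable real functions of the whole prompt**. They may even depend on the correct answer. In the constructions, the scores are $\sigma^h_{ij}=z_j^\top Q_hz_i$. *Linear attention* uses the scores as weights, and *softmax attention* applies a softmax over $j$. A *causal* network restricts $j$ to $j\le i$.

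A network is *masked* if, for all $i\le N$, we have $A^h_{i,N+1}=0$ and the weights $A^h_{ij}$ do not depend on $x_q$. Causal networks and prefix networks are masked. The prediction of any one-layer network is also that of a masked network, because updates to the context are never read. This includes the model of Mainali and Teixeira.

Throughout, $C,C_0,C_1$ denote sufficiently large absolute constants.

## 3 Theory

**A lower bound at every depth.** Our first result limits the number of modes that attention can learn in context.

> **Theorem 1.** For every $\delta\in(0,1]$, every masked network with at most $K$ heads satisfies
> $$\mathcal L\ \ge\ \frac1{8\pi}\operatorname{Tail}\Big((2+\delta)KN+\frac{CK}{\delta}\log\frac{2K}{\delta}\Big).$$
> Every network with at most $K$ heads, masked or not, satisfies
> $$\mathcal L\ \ge\ \frac1{8\pi}\operatorname{Tail}\Big(C\min\big\{KN^2\log(2KN),\ 2^K(N+K)\big\}\Big).$$

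The proof is in Appendix A.

**Matching networks.** Ordinary attention attains the first count asymptotically, and attains $KN^2$ up to a factor depending on the accuracy.

> **Theorem 2.** Let $1\le t\le N$ be an integer. The following hold for linear attention and for softmax attention, with at most $K$ heads, one-hot positions and width $O(d+N)$.
>
> (a) Put $\delta=Ct\,\big(N^{-1/3}+K^{-1}\log 2N\big)$. There is a causal network with
> $$\mathcal L\le\operatorname{Tail}\big((2-\delta)KN\big)+(3/4)^t\operatorname{Tail}(0).$$
> (b) If $K\ge Ct\log 2N$, there is an unmasked network with
> $$\mathcal L\le\operatorname{Tail}\big(KN^2/(6t)\big)+(3/4)^t\operatorname{Tail}(0).$$

The proof is in Appendix B.

**Two modes per attention weight.** In whitened coordinates, the target is the entrywise product $\lambda\odot\xi$, where $\xi$ is the query. Under a mask, the query combines about $KN$ vectors prepared by the context. Counting dimensions suggests a limit of $KN$ modes. The following identity doubles that number:

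$$\underbrace{(\lambda_1\xi_1+\tau\xi_2)}_{\text{attention weight}}\ \underbrace{\begin{pmatrix}1\\ \lambda_2/\tau\end{pmatrix}}_{\text{value}}-\begin{pmatrix}\tau\xi_2\\0\end{pmatrix}=\begin{pmatrix}\lambda_1\xi_1\\ \lambda_2\xi_2+\lambda_1\lambda_2\xi_1/\tau\end{pmatrix}.\tag{3}$$

The subtracted vector is a fixed linear function of the query, and the error vanishes as $\tau\to\infty$. One product is formed between key and query, and the other between weight and value.

In matrix terms, a fixed non-symmetric shift can make half of the singular values of $\Lambda$ small. The next lemma shows that no shift does better. It is the source of the constant $2$ in Theorem 1.

> **Lemma 3.** Let $\Lambda$ be a $k\times k$ diagonal matrix with independent standard Gaussian entries. For every fixed real $k\times k$ matrix $T$, the matrix $Y=\sqrt{2\pi}\,(\Lambda-T)$ satisfies
> $$\mathbb E\operatorname{Tr}(I+Y^\top Y)^{-1}\le k/2 .$$

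A deep network can choose its shift after seeing the task. Under a mask, however, the shift depends only on the $K$ weights with which the query attends to itself. Appendix A shows that this freedom is worth only a lower-order term, even though the weights are unbounded.

**A sharp threshold.** Let $\mathcal L_{\rm mask}$ be the infimum of the loss over masked networks with at most $K$ heads, and let $\mathcal L_{\rm full}$ be the infimum over all such networks, masked or not. The corollaries below remain true if the infima are restricted to linear attention or to softmax attention.

> **Corollary 4.** Let $S=I$. Let $N,K\to\infty$ with $\log N=o(K)$, $\log K=o(N)$ and $KN/d\to\rho\in(0,\infty)$. Then
> $$\frac{(1-2\rho)_+}{8\pi}\le\liminf\frac{\mathcal L_{\rm mask}}{d/2}\le\limsup\frac{\mathcal L_{\rm mask}}{d/2}\le(1-2\rho)_+ .$$

*Proof.* Apply Theorem 1 with $\delta$ fixed and Theorem 2(a) with $t$ fixed. Take the limit, and then let $\delta\to0$ and $t\to\infty$. ∎

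Thus the optimal relative loss tends to zero exactly when $\rho\ge1/2$, and it has linear order in $1/2-\rho$ below the threshold. By comparison, (1) gives the relative loss $(d+1)/(N+d+1)$, which stays positive at every finite ratio $N/d$.

## 4 Applications to Architectures and Scaling Laws

**The cost of the mask.** Letting the context read the query can reduce the number of heads exponentially.

> **Corollary 5.** Let $S=I$ and $d=N^2$, and fix $0<\varepsilon<1/(16\pi)$. As $N\to\infty$, the least number of heads giving relative loss at most $\varepsilon$ is $\Theta(\log N)$ without a mask and $\Theta(N)$ with one.

*Proof.* Such a loss forces the argument of $\operatorname{Tail}$ in Theorem 1 to be at least $N^2/2$. With a mask this gives $K=\Omega(N)$. Without one it gives $C2^K(N+K)\ge N^2/2$, so $K=\Omega(\log N)$. For the upper bounds, fix $t$ with $(3/4)^t\le\varepsilon$. Use Theorem 2(a) with $K=N$, and Theorem 2(b) with $K=\lceil Ct\log2N\rceil$. ∎

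**Power-law spectra.** The bounds also give the best possible scaling exponents.

> **Corollary 6.** Let $s_\alpha=\alpha^{-\gamma}$ with $\gamma>1$ fixed. Let $N\to\infty$ with $d\ge N^4$ and $\log^3N\le K\le N$. Then
> $$\mathcal L_{\rm MT}=\Theta\big(N^{-(\gamma-1)/\gamma}\big),\qquad \mathcal L_{\rm mask}=\Theta\big((KN)^{-(\gamma-1)}\big),\qquad \mathcal L_{\rm full}=\widetilde\Theta\big((KN^2)^{-(\gamma-1)}\big),$$
> where $\widetilde\Theta$ hides factors $(\log N)^{\pm(\gamma-1)}$.

*Proof.* The summand in (1) has order $\min\{s_\alpha,1/N\}$, which gives the first rate. For $1\le x\le d/2$ we have $\operatorname{Tail}(x)=\Theta(x^{1-\gamma})$. Apply Theorem 1 with $\delta=1$. Apply Theorem 2 with $t=\Theta(\log N)$ chosen so that $(3/4)^t\le N^{-3(\gamma-1)}$. ∎

**Feed-forward layers.** A hidden neuron adds to each stream a fixed vector times a scalar activation. Allow $J$ neurons anywhere in the network, with arbitrary measurable activations. In a masked network, the activations at context tokens must not depend on $x_q$.

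> **Corollary 7.** With $J$ neurons, the masked bound of Theorem 1 holds with $(2+\delta)(KN+J)$ in place of $(2+\delta)KN$. Without a mask, $\mathcal L\ge\frac1{8\pi}\operatorname{Tail}\big(CKN^2\log(2KN)+CJN\big)$.

This is proved together with Theorem 1. In particular, $o(d)$ neurons do not move the threshold of Corollary 4.

## 5 Discussion

On commuting tasks, context length is a computational resource. For a fixed accuracy our networks read only a constant number of examples. Theorem 1 shows that, at a given number of heads, they still need the remaining tokens. The useful quantity is the number of attention weights that can depend on the query, which is about $KN$ with a mask and $KN^2$ without one.

Several questions remain open. Below the threshold we determine the limiting loss only within a factor of $8\pi$. The unmasked bounds differ by a logarithm. Our constructions use positional codes and a wider stream than the model of Mainali and Teixeira, and they need at least logarithmically many heads. Finally, we do not know whether gradient descent finds the pairing (3). That solution mixes different eigenmodes, so it lies outside any ansatz in which the weights stay diagonal.

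## Appendix A. Proof of the Lower Bounds

Put $\xi=S^{-1/2}U^\top x_q\sim\mathcal N(0,I_d)$ and $\hat v=S^{-1/2}U^\top\hat y$. Then

$$\mathcal L=\tfrac12\sum_\alpha s_\alpha\,\mathbb E(\hat v_\alpha-\lambda_\alpha\xi_\alpha)^2.\tag{A1}$$

Matrix norms are operator norms. We use three standard facts.

- **(F1) Sign patterns** (Warren, 1968; in this form Matoušek, 2002, Section 6.2). If $n\ge m$, then $n$ real polynomials of degree at most $\Delta\ge1$ in $m$ variables realize at most $(50\Delta n/m)^m$ patterns in $\{-,0,+\}^n$.
- **(F2) Bounded differences** (Boucheron et al., 2013, Section 6.1). Let $F$ be a function of $k$ independent variables that changes by at most $2$ when one of them changes. Then $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2k/2}$ for $\theta>0$.
- **(F3) Maxima.** Suppose at most $e^B$ random variables each satisfy $\mathbb Ee^{\theta V_j}\le e^{\theta^2k}$ for all $\theta>0$. By Jensen's inequality, $\mathbb E\max_jV_j\le\inf_\theta(B/\theta+\theta k)=2\sqrt{kB}$.

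### A.1 Simplified Predictor

Let $m\ge1$. We say that a predictor has *type* $(m,r)$ if, for every $k\le d$, its first $k$ coordinates can be written as

$$\hat v_{\le k}=T(a)\,\xi_{\le k}+G(a)\,b,\tag{A2}$$

subject to the following conditions.

- $T$ and $G$ are $k\times k$ and $k\times r$ matrices of polynomials in $m$ variables, of degree at most $m$.
- The coefficients of $T$ are deterministic.
- The coefficients of $G$ are functions of $\mathcal F=(\lambda,x_1,\dots,x_N,\xi_{>k})$.
- The random vectors $a\in\mathbb R^m$ and $b\in\mathbb R^r$ are arbitrary.

**Lemma A1.** *Consider a network with $K$ heads and $J\ge0$ neurons.*

1. *If it is masked, it has type $(K,\ K(N+1)+J+1)$.*
2. *It has type $(K(N+2)^2,\ J(N+2)+1)$.*
3. *If $J=0$, it has type $(2^K,\ 2^K(N+2))$.*

*Proof.* (1) The streams of tokens $0,\dots,N$ are functions of $\mathcal F$. Put $a_h=A^h_{N+1,N+1}$. Layer $\ell$ multiplies the query stream by $I+\sum_{h\in\text{layer }\ell}a_hP_h$, and adds the terms $A^h_{N+1,j}P_hz_j^{\ell-1}$ for $j\le N$. Let $\Phi_\ell(a)$ be the ordered product of the multipliers of the layers after $\ell$, and let $\ell(h)$ be the layer of head $h$. Without neurons,

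$$z^L_{N+1}=\Phi_0(a)z^0_{N+1}+\sum_h\sum_{j=0}^NA^h_{N+1,j}\,\Phi_{\ell(h)}(a)P_hz_j^{\ell(h)-1}.$$

Apply the readout. The part of the first term that is linear in $\xi_{\le k}$ defines $T(a)$. The rest of that term, together with the readout bias, is one column of $G$ with coefficient $1$. Each pair $(h,j)$ gives one more column, with coefficient $A^h_{N+1,j}$. Each neuron likewise gives one column, whose coefficient is its activation at the query. All degrees are at most $L\le K$.

(2) Let $a$ list all the attention weights. The final query stream is linear in the initial streams and the activations, with coefficients that are polynomials in $a$ of degree at most $L$. The contribution of $\xi_{\le k}$ defines $T(a)$. The rest of the initial streams and the readout bias form one column. Each pair of a neuron and a token gives one more.

(3) A path $\pi$ chooses at most one head in each layer, so there are at most $2^K$ paths. Expanding (2) gives $z^L_{N+1}=\sum_{\pi,j}c_{\pi j}P_\pi z_j^0$. Here $P_\pi$ is the product of the matrices $P_h$ along $\pi$, and the $c_{\pi j}$ are scalars. Take $a_\pi=c_{\pi,N+1}$, so that $T$ is linear in $a$. Each pair $(\pi,j)$ gives one column, after $\xi_{\le k}$ is removed from $z^0_{N+1}$. The readout bias joins the column of the empty path at $j=N+1$, whose coefficient is $1$. ∎

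### A.2 Proof of Lemma 3

For a real $k\times k$ matrix $Y$, define

$$\mathcal H(Y)=\begin{pmatrix}I&Y\\-Y^\top&I\end{pmatrix},\qquad F(Y)=\operatorname{Tr}(I+Y^\top Y)^{-1}.$$

Since $v^\top\mathcal Hv=\|v\|^2$, every principal submatrix of $\mathcal H$ is invertible, and $\|\mathcal H^{-1}\|\le1$. The diagonal blocks of $\mathcal H^{-1}$ are $(I+YY^\top)^{-1}$ and $(I+Y^\top Y)^{-1}$. Hence $F(Y)=\frac12\operatorname{Tr}\mathcal H(Y)^{-1}$.

Fix $\alpha$. The $2\times2$ block of $\mathcal H^{-1}$ on the indices $\{\alpha,k+\alpha\}$ is $Z^{-1}$, where $Z$ is the Schur complement onto these indices. We claim that

$$Z=\begin{pmatrix}\mu&w\\-w&\nu\end{pmatrix},\qquad \mu,\nu\ge1,\qquad w=\sqrt{2\pi}\,\lambda_\alpha-c,$$

where $\mu,\nu,c$ do not depend on $\lambda_\alpha$.

First, $\operatorname{diag}(I,-I)\mathcal H$ is symmetric, and its Schur complement is $\operatorname{diag}(1,-1)Z$. This gives $Z_{21}=-Z_{12}$. Second, any $v\in\mathbb R^2$ extends to a vector $\tilde v\in\mathbb R^{2k}$ such that $\mathcal H\tilde v$ vanishes outside the two indices. Then $v^\top Zv=\tilde v^\top\mathcal H\tilde v=\|\tilde v\|^2\ge\|v\|^2$, so $\mu,\nu\ge1$. Third, $\lambda_\alpha$ occurs only in the entries $(\alpha,k+\alpha)$ and $(k+\alpha,\alpha)$ of $\mathcal H$. This proves the claim.

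Put $u=\mu\nu\ge1$. Since $\mu+\nu\le1+u$,

$$\operatorname{Tr}Z^{-1}\le\frac{1+u}{u+w^2}\le\frac{u-1}{u+1}+\frac{2}{u+1}\cdot\frac{2}{1+w^2}.$$

The last inequality holds because its right side minus its left side equals

$$\frac{(u-1)(w^2-1)^2}{(u+1)(1+w^2)(u+w^2)}\ge0 .$$

Condition on the other entries of $\lambda$. The density of $w$ is at most $1/(2\pi)$, and $\int_{\mathbb R}2(1+w^2)^{-1}dw=2\pi$. So the conditional mean of $2/(1+w^2)$ is at most $1$, and therefore $\mathbb E\operatorname{Tr}Z^{-1}\le1$. Summing over $\alpha$ gives $\mathbb E\operatorname{Tr}\mathcal H^{-1}\le k$. ∎

### A.3 Covering Resolvents

The matrices in (A2) are unbounded, so they have no finite net. Their resolvents do. Call a set of matrices *separated* if its pairwise distances exceed $1/k$.

**Lemma A2.** *Let $1\le m\le k$ and $B=m\log(4000k^6)$. Let $X(a)$ be a $2k\times2k$ matrix of polynomials of degree at most $2m$ in $a\in\mathbb R^m$. Suppose that $v^\top X(a)v\ge\|v\|^2$ for all $a$ and $v$. Then every separated subset of $\{X(a)^{-1}:a\in\mathbb R^m\}$ has at most $e^B$ elements.*

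*Proof.* The hypothesis gives $\|X^{-1}\|\le1$. It also holds along the segment from $I$ to $X$, so $\det X>0$. For each entry $(i,j)$ and each $g\in[-1,1]\cap(2k^2)^{-1}\mathbb Z$, consider the polynomial $(\operatorname{adj}X)_{ij}-g\det X$. Its sign is that of $(X^{-1})_{ij}-g$.

There are between $m$ and $20k^4$ such polynomials, each of degree at most $4k^2$. By (F1) they realize at most $e^B$ sign patterns. Two inverses with the same pattern differ by at most $1/(2k^2)$ in each entry, and hence by at most $1/k$ in norm. ∎

A maximal separated subset is a $1/k$-net of the family.

### A.4 Error on the Leading Modes

**Proposition A3.** *A predictor of type $(m,r)$ satisfies, for every $k\le d$,*

$$\sum_{\alpha\le k}\mathbb E(\hat v_\alpha-\lambda_\alpha\xi_\alpha)^2\ \ge\ \frac1{4\pi}\Big(k-2r-C_0\sqrt{km\log2k}\Big).$$

*Proof.* We may assume $m\le k$, since otherwise the right side is negative. Restrict $\hat v$, $\xi$ and $\Lambda$ to the first $k$ coordinates. Let $\Pi(a)$ be the orthogonal projection onto the orthogonal complement of the columns of $G(a)$. Put

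$$Y(a)=\sqrt{2\pi}\,(\Lambda-T(a)),\qquad \Omega(a)=I-\big(I+Y(a)^\top\Pi(a)Y(a)\big)^{-1}.$$

Then $0\preceq\Omega\preceq I$ and $\Omega\preceq Y^\top\Pi Y$. Projecting the error in (A2) gives

$$2\pi\|\Lambda\xi-\hat v\|^2\ \ge\ \|\Pi(a)Y(a)\xi\|^2\ \ge\ \xi^\top\Omega(a)\xi.\tag{A3}$$

Below, $a$ is the random vector in (A2), and $a',a''$ range over $\mathbb R^m$.

*Step 1: averaging over the query.* Condition on $\mathcal F$. The maps $Y(\cdot)$ and $G(\cdot)$ are now fixed, and $\xi$ is standard Gaussian. For $\beta>0$, Lemma A2 applies to

$$X_\beta=\begin{pmatrix}I+\beta GG^\top&Y\\-Y^\top&I\end{pmatrix}.$$

The lower right block of $X_\beta^{-1}$ is $\big(I+Y^\top(I+\beta GG^\top)^{-1}Y\big)^{-1}$. At each $a'$ it converges to $I-\Omega(a')$ as $\beta\to\infty$. A finite separated subset of $\{\Omega(a')\}$ therefore gives a separated subset of $\{X_\beta(a')^{-1}\}$ for large $\beta$. Hence $\{\Omega(a')\}$ contains a $1/k$-net of size at most $e^B$.

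Let $\Omega'$ be a member of the net, with eigenvalues $\omega_i\in[0,1]$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,

$$\mathbb E\,e^{\theta(\operatorname{Tr}\Omega'-\xi^\top\Omega'\xi)}=\prod_ie^{\theta\omega_i}(1+2\theta\omega_i)^{-1/2}\le e^{\theta^2k}.$$

Replacing $\Omega(a)$ by a nearest member of the net changes $\operatorname{Tr}\Omega-\xi^\top\Omega\xi$ by at most $1+\|\xi\|^2/k$. Applying (F3) and averaging over $\mathcal F$ gives

$$\mathbb E\,\xi^\top\Omega(a)\xi\ \ge\ \mathbb E\operatorname{Tr}\Omega(a)-2\sqrt{kB}-2.\tag{A4}$$

*Step 2: removing the projection.* The difference between $(I+Y^\top\Pi Y)^{-1}$ and $(I+Y^\top Y)^{-1}$ has rank at most $r$. Its norm is at most $1$, because both matrices lie between $0$ and $I$. Hence

$$\operatorname{Tr}\Omega(a)\ \ge\ k-r-F(Y(a)).\tag{A5}$$

*Step 3: averaging over the task.* Write $\mathcal H(Y(a'))=X(a')+M$. Here $X(a')=\mathcal H(-\sqrt{2\pi}\,T(a'))$ is deterministic, and $M=\mathcal H(\sqrt{2\pi}\,\Lambda)-I$. By Lemma A2, the family $\{X(a')^{-1}\}$ contains a deterministic $1/k$-net of size at most $e^B$. For $X'=X(a')$ and $X''=X(a'')$,

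$$(X'+M)^{-1}-(X''+M)^{-1}=\big[(X'+M)^{-1}X'\big]\,\big(X'^{-1}-X''^{-1}\big)\,\big[X''(X''+M)^{-1}\big].$$

The first bracket equals $I-(X'+M)^{-1}M$, so its norm is at most $1+\|M\|$. The same holds for the last bracket. Replacing $a$ by a parameter of a nearest net point therefore changes $F(Y(a))$ by at most $(1+\|M\|)^2$. Since $\|M\|=\sqrt{2\pi}\max_{\alpha\le k}|\lambda_\alpha|$, this has mean at most $C\log2k$.

At each fixed net point, Lemma 3 gives $\mathbb EF\le k/2$. Changing one $\lambda_\alpha$ changes $(I+Y^\top Y)^{-1}$ by a matrix of rank at most $2$ and norm at most $1$. So (F2) and (F3) apply, and

$$\mathbb E\,F(Y(a))\ \le\ k/2+2\sqrt{kB}+C\log2k.\tag{A6}$$

Combining (A3)–(A6) gives

$$2\pi\,\mathbb E\|\Lambda\xi-\hat v\|^2\ \ge\ k/2-r-4\sqrt{kB}-2-C\log 2k .$$

The claim follows because $B\le Cm\log2k$ and $\log 2k\le k$. ∎

### A.5 Loss Analysis: Theorem 1 and Corollary 7

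Consider a predictor of type $(m,r)$. Put $\eta=\delta/4$ and $x=C_0^2m/\eta^2$. The arithmetic–geometric mean inequality and the bound $\log2k\le\log2x+k/x$ give

$$C_0\sqrt{km\log2k}\ \le\ \frac{\eta k}2+\frac{C_0^2m}{2\eta}\log2k\ \le\ \eta k+\frac{C_0^2m}{2\eta}\log2x .$$

Define

$$k_0=\Big\lceil\frac{2r+\frac{C_0^2m}{2\eta}\log2x}{1-\eta}\Big\rceil\ \le\ (2+\delta)r+\frac{Cm}\delta\log\frac{2m}\delta .$$

By Proposition A3, the total error on the first $k$ modes is at least $(k-k_0)_+/(8\pi)$. Set $s_{d+1}=0$ and sum (A1) by parts:

$$\mathcal L\ \ge\ \frac12\sum_{k=1}^d(s_k-s_{k+1})\frac{(k-k_0)_+}{8\pi}\ =\ \frac{\operatorname{Tail}(k_0)}{8\pi}.$$

Inserting the three types from Lemma A1, with $\delta=1$ for the last two, proves Theorem 1 and Corollary 7. ∎

## Appendix B. Proof of Theorem 2

We first construct networks with linear attention. Section B.5 converts them to softmax attention at the price of one extra head per layer. The networks have $O(t\log2N)$ layers, so we include this price in the constant $C_1$ below.

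### B.1 Registers and Basic Operations

The stream of token $i$ contains its input, its one-hot position $e_i\in\mathbb R^{N+2}$, and a constant number of registers in $\mathbb R^d$ that start at zero. The position is never overwritten.

**Move.** If $Q_h$ pairs only position coordinates, then $A^h$ can be any fixed matrix. One head can therefore apply a fixed linear map and add the result to a register, with any fixed coefficients between tokens. This includes copying a register to several tokens, summing it over tokens and clearing it. In the causal case a move never sends data to an earlier token. No move involves token $0$.

**Select.** Suppose $n$ tokens are numbered $0,\dots,n-1$, and each coordinate of a register has a label in the same range. We want each token to keep only the coordinates labelled with its own number. Fix a binary digit and a value $\iota\in\{0,1\}$. At the tokens whose number has digit $\iota$, one move clears the coordinates whose label has digit $1-\iota$. Doing this for every digit and both values takes $2\lceil\log_2n\rceil$ heads.

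### B.2 Entrywise Products

**Lemma B1.** *Let $u,v\in\mathbb R^k$, with $k\le d$, be stored in the stream. Given $n$ sender tokens and $n$ receiver tokens, the product $u\odot v$ can be computed exactly with at most $k/n^2+C\log2n$ heads in $O(\log2n)$ layers. Without a mask, the two sets may coincide. With a causal mask, it suffices that the inputs precede the senders and the senders precede the receivers. The result is stored at the last receiver.*

*Proof.* Label the $k$ coordinates injectively by triples $(h,p,q)$, where $1\le h\le\lceil k/n^2\rceil$ and $0\le p,q<n$. Entries and basis vectors with unused labels are read as zero. We use three empty scratch registers.

Copy $u$ to the first register of all senders and select by $p$. Copy $v$ to the second register of all receivers and select by $q$. Next apply one layer with a head for each $h$. Its score is the bilinear form

$$\sigma^h_{ij}=\sum_{p,q}\mathbf 1[j\text{ is sender }p]\cdot\big(\text{entry }(h,p,q)\text{ of the second register of token }i\big).$$

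This equals $v_{hpq}$ when $j$ is sender $p$ and $i$ is receiver $q$, and is zero for all other pairs. The matrix $P_h$ copies the entries with first label $h$ from the first register to the third.

Receiver $q$ now holds $v_{hpq}\,u_{hpq'}$ in entry $(h,p,q')$ of its third register. Select by the last label, which keeps only $q'=q$. Summing over the receivers gives $u\odot v$. Finally, clear the scratch registers. ∎

### B.3 Estimating the Task

Fix $k\le d$ and restrict all whitened vectors to the first $k$ coordinates. Moves produce $\xi^{(j)}=S^{-1/2}U^\top x_j$ and $\zeta^{(j)}=S^{-1/2}U^\top y_j=\lambda\odot\xi^{(j)}$. Starting from $\hat\lambda^{(0)}=0$, set

$$\hat\lambda^{(j)}=\hat\lambda^{(j-1)}+\tfrac13\,\xi^{(j)}\odot\big(\zeta^{(j)}-\xi^{(j)}\odot\hat\lambda^{(j-1)}\big),\qquad j=1,\dots,t .$$

This takes $2t$ entrywise products and $O(t)$ moves. Each step multiplies the error $\lambda_\alpha-\hat\lambda_\alpha$ by $1-g^2/3$, where $g$ is a fresh standard Gaussian. Since $\mathbb E(1-g^2/3)^2=2/3$, the estimate $\hat\lambda=\hat\lambda^{(t)}$ has mean square error $(2/3)^t$ in each coordinate.

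Suppose the network outputs $\hat v=\hat\lambda\odot\xi$ on the first $k$ modes and zero on the others. By (A1), its loss is at most

$$\operatorname{Tail}(k)+(2/3)^t\operatorname{Tail}(0).\tag{B1}$$

Since $(2/3)^t<(3/4)^t$, it suffices to approximate this output arbitrarily well in mean square.

### B.4 Applying the Estimate to the Query

**Without a mask.** Take $k=\min\{d,\lceil KN^2/(6t)\rceil\}$. Use tokens $1,\dots,N$ as both senders and receivers. Compute $\hat\lambda$, then the product $\hat\lambda\odot\xi$, and move the result to the query. The number of heads is at most

$$(2t+1)\,k/N^2+C_1t\log2N\ \le\ K/2+3t+C_1t\log2N\ \le\ K .$$

With (B1), this proves part (b).

**With a causal mask.** If $\delta\ge2$, the zero predictor suffices, so assume $\delta<2$. Put

$$n=\lceil N^{2/3}\rceil,\qquad N'=N-t-4tn,\qquad K'=\Big\lfloor\frac{K-C_1t\log2N}{1+4tN^{-1/3}}\Big\rfloor,\qquad k=\min\{d,2K'N'\}.$$

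We have $N'\ge N(1-9tN^{-1/3})$ and $K'\ge K(1-4tN^{-1/3})-C_1t\log2N-1$. When $C$ is large compared with $C_1$, both numbers are positive and $2K'N'\ge(2-\delta)KN$.

The first $t$ examples supply the data. Each of the $2t$ products in Section B.3 uses the next $2n$ tokens as its senders and receivers. This leaves the last $N'$ context tokens, which we number $0,\dots,N'-1$.

Label the $k$ modes injectively by triples $(h,p,\iota)$ with $1\le h\le K'$, $0\le p<N'$ and $\iota\in\{1,2\}$. Unused labels are again read as zero. Copy $\hat\lambda$ to an empty register of the last $N'$ context tokens and select by $p$. Place $\xi$ in another empty register, at the query only.

Now apply one layer with $K'$ heads. For head $h$, the score from the query to token $p$ and the value of token $p$ are

$$\hat\lambda_{hp1}\xi_{hp1}+\tau\xi_{hp2}\qquad\text{and}\qquad e_{hp1}+\tau^{-1}\hat\lambda_{hp2}\,e_{hp2}.$$

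All other scores are zero. The score is bilinear in the two streams and the value is linear in the stream of token $p$. Indeed, that token holds only the entries of $\hat\lambda$ labelled $p$, and its position coordinate supplies the constant terms.

One move at the query subtracts $\tau\sum_{h,p}\xi_{hp2}e_{hp1}$. By (3), the result is

$$\hat\lambda\odot\xi+\tau^{-1}\sum_{h,p}\hat\lambda_{hp1}\hat\lambda_{hp2}\xi_{hp1}\,e_{hp2}.$$

The second term tends to zero in mean square as $\tau\to\infty$. The number of heads is at most

$$K'+2tk/n^2+C_1t\log2N\ \le\ K'(1+4tN^{-1/3})+C_1t\log2N\ \le\ K .$$

With (B1), this proves part (a). All scores with $j>i$ vanish on their own, so the same network also works under a prefix mask.

### B.5 Softmax Attention

In the networks above, no matrix $Q_h$ or $P_h$ reads the position coordinate $e_0$. The stream of the blank token therefore never changes, and

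$$\sigma^h_{i0}=\sigma^h_{0j}=0,\qquad P_hz_0=0.\tag{B2}$$

Fix $R\ge1$ and $\varepsilon>0$. Replace head $h$ by a softmax head with value matrix $(R/\varepsilon)P_h$ and logits $\varepsilon\sigma^h_{ij}+\mathbf 1[j=0]\log R$. These logits are bilinear, because the position coordinates of $z_i$ sum to $1$. Call the resulting weights $w^h_{ij}(\varepsilon)$. Add to each layer one head with logits $\mathbf 1[j=0]\log R$ and value matrix $-(R/\varepsilon)\sum_hP_h$, summed over that layer. The new layer has the form (2) with weights

$$\tilde A^h_{ij}=\frac R\varepsilon\big(w^h_{ij}(\varepsilon)-w^h_{ij}(0)\big).$$

*The limit $\varepsilon\to0$.* For fixed scores, $\partial_\varepsilon w_{ij}=w_{ij}\big(\sigma_{ij}-\sum_{j'}w_{ij'}\sigma_{ij'}\big)$. Hence $\tilde A$ extends continuously to $\varepsilon=0$, jointly in $\varepsilon$ and the scores, and $|\tilde A_{ij}|\le2R\max_{j'}|\sigma_{ij'}|$. By induction over the layers, all streams converge pointwise as $\varepsilon\to0$. They are also bounded by a polynomial in the norm of the prompt, uniformly in $\varepsilon$. The prompt has finite moments of all orders, so the output converges in mean square.

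*The limit $R\to\infty$.* Suppose token $i$ sees $n_i$ tokens other than the blank. Each of them has $w_{ij}(0)=1/(R+n_i)$, and the blank has $w_{i0}(0)=R/(R+n_i)$. At $\varepsilon=0$ the weights $\tilde A_{ij}$ are linear in the scores and sum to zero over $j$. For visible $j\ne0$, they converge to $\sigma_{ij}-\sigma_{i0}$ as $R\to\infty$.

The output is thus a polynomial in the prompt, of bounded degree and with convergent coefficients, so it again converges in mean square. In the limit, a layer adds

$$\sum_h\ \sum_{j\ne0\text{ visible to }i}(\sigma^h_{ij}-\sigma^h_{i0})\,P_h(z_j-z_0)$$

to token $i$. By (B2) and induction over the layers, this is the original linear network. Taking $R$ large and then $\varepsilon$ small proves Theorem 2 for softmax attention. ∎
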